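# Policy Gradient with Active Importance Sampling at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Active importance sampling lowers the variance of a policy gradient estimate by choosing the policy that collects the data. For exponential-family policies, Papini et al. (2024) showed that it reaches an $\epsilon$-stationary point with $O(\widetilde V\epsilon^{-4}+\epsilon^{-10/3})$ trajectories, where $\widetilde V$ is a residual variance. Their analysis requires the ideal sampling distribution to be realizable, together with an explorability condition. We remove both requirements and prove the bound $\widetilde O(V\epsilon^{-3}+\epsilon^{-2})$, where $V$ bounds the variance obtained with the best behavioral policy in the class. The returned policy is also no worse than the initial one. For this task, we show that both terms are optimal up to logarithmic factors over an explicit range of parameters. We also show that every algorithm that runs only target policies can be polynomially slower.

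## 1 Introduction

*Policy gradient* (PG) methods optimize a parametric policy by following estimates of the gradient of its expected return. Their cost depends on how noisy these estimates are. REINFORCE (Williams, 1992) finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ trajectories (Yuan et al., 2022), and recursive variance reduction lowers this to $O(\epsilon^{-3})$ (Xu et al., 2020; Paczolay et al., 2026). In both cases, the leading constant is governed by on-policy moments, which are large when the gradient comes from rare trajectories.

*Active importance sampling* (IS) addresses this difficulty by running a *behavioral* policy that visits the informative trajectories more often. Papini et al. (2024) call the choice of this policy *behavioral policy optimization* (BPO). They fit it by cross-entropy minimization and prove a sample complexity of $O(\widetilde V\epsilon^{-4}+\epsilon^{-10/3})$ (their Theorem 4 and Corollary 1). This bound is worse than $\epsilon^{-3}$ even when $\widetilde V$ vanishes. It also assumes that some policy induces exactly the minimum-variance trajectory distribution.

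**Original Contributions** We quantify how much active IS can reduce the sample complexity for the same family of policies.

- We introduce a convex BPO objective (Section 3). It attains the best variance in the class up to a factor arbitrarily close to one, plus a term of order $1/n$ for $n$ pilot trajectories. Neither realizability nor explorability is needed (Section 4.1).
- We give an algorithm with sample complexity $\widetilde O(V\epsilon^{-3}+\epsilon^{-2})$, including the cost of learning the behavioral policies. Up to logarithms, its leading term involves neither the dimension nor any on-policy moment (Section 4.2).
- We prove matching lower bounds for both terms, and a polynomial separation between active and passive algorithms (Section 4.3).

Appendix A contains the proofs, and Appendix B states the two external results they use.

## 2 Preliminaries

**Notation** The norm $\|\cdot\|$ is Euclidean, and $\operatorname{Var}[X]=\mathbb E\|X-\mathbb EX\|^2$. We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\log_+x=\log\max\{x,1\}$.

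**Markov Decision Processes** We consider a Markov decision process with measurable state and action spaces, horizon $T$, discount factor $\gamma\in[0,1]$, and rewards $|R(s,a)|\le R_{\max}$. The return of a trajectory $\tau$ is $R(\tau)=\sum_{t<T}\gamma^tR(s_t,a_t)$. Its absolute value is at most $\bar R=R_{\max}\sum_{t<T}\gamma^t$.

**Policies** We keep two assumptions of Papini et al. (2024). Updates are unprojected, as in their algorithm, so we state the assumptions on all of $\mathbb R^d$.

**Assumption 1** (Exponential family). For $b\in\mathbb R^d$, we have $\pi_b(a|s)=h(a)\exp(b^\top\varphi(s,a)-A(b,s))$.

**Assumption 2** (Subgaussianity). Let $\bar\varphi_b(s,a)=\varphi(s,a)-\mathbb E_{a'\sim\pi_b(\cdot|s)}\varphi(s,a')$. For all $b,\lambda\in\mathbb R^d$ and all $s$,
$$\mathbb E_{a\sim\pi_b(\cdot|s)}\exp(\lambda^\top\bar\varphi_b(s,a))\le\exp(\sigma^2\|\lambda\|^2/2).$$

Softmax policies with bounded features satisfy both assumptions. So do fixed-variance Gaussian policies whose mean is linear in bounded state features. We set $\kappa=\sigma\sqrt T$ and write $p_b$ for the trajectory law of $\pi_b$. Ratios $p_b/p_{b'}$ involve only the policies and can be computed.

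Target parameters $\theta$ range over a linear subspace $\Theta\subseteq\mathbb R^d$, and policy gradients are taken within $\Theta$. Behavioral parameters $b$ range over $\mathbb R^d$. When $\Theta=\mathbb R^d$, the two classes coincide, as in Papini et al. (2024).

**Gradient estimators** Let $J(\theta)=\mathbb E_{p_\theta}R(\tau)$. Let $g_\theta$ be either the REINFORCE or the G(PO)MDP estimator (Baxter and Bartlett, 2001):
$$R(\tau)\sum_{t<T}\nabla\log\pi_\theta(a_t|s_t)\qquad\text{or}\qquad\sum_{t<T}\gamma^tR(s_t,a_t)\sum_{l\le t}\nabla\log\pi_\theta(a_l|s_l).$$
Both have mean $\nabla J(\theta)$ under $p_\theta$. We fix a number $G\ge\bar R\kappa$ such that
$$\mathbb E_{p_\theta}\exp(\|g_\theta\|/G)\le e\qquad\text{for all }\theta\in\Theta.\tag{1}$$
Any almost sure bound on $\|g_\theta\|$ satisfies (1). The value $G=2\bar R\kappa\sqrt{\dim\Theta}$ always does (Lemma 3), so (1) is not an additional assumption. By Jensen's inequality, $\|\nabla J\|\le G$.

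**Objective** Given $\theta_0\in\Theta$ and a positive bound $\Delta\ge\sup_\Theta J-J(\theta_0)$, we seek $\theta\in\Theta$ with
$$\|\nabla J(\theta)\|\le\epsilon\qquad\text{and}\qquad J(\theta)\ge J(\theta_0).\tag{2}$$
The second condition excludes useless answers. For example, with finitely many states and actions, a generic parameter of large norm is $\epsilon$-stationary whatever the rewards are.

## 3 Behavioral Policy Optimization

Fix a search radius $B>0$, which will enter our bounds only through logarithms. Our benchmark is the value of the BPO problem:
$$V_\theta=\inf_{\|b-\theta\|\le B}\operatorname{Var}_{\tau\sim p_b}\left[\frac{p_\theta(\tau)}{p_b(\tau)}g_\theta(\tau)\right].$$
It never exceeds the on-policy variance, and it can be much smaller. Take $T=1$, $a\in\{0,1\}$, $\varphi=a$ and $R=-a$, and let $q=\pi_\theta(1)$. The on-policy variance is $q(1-q)^3$, whereas $V_\theta=e^{-B}q(1-q)^3$.

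Let $Z_\theta=\mathbb E_{p_\theta}\|g_\theta\|$. Over all trajectory distributions, the least variance is $Z_\theta^2-\|\nabla J(\theta)\|^2$, attained by $p_{*,\theta}=p_\theta\|g_\theta\|/Z_\theta$ (Papini et al., 2024, Theorem 1). That paper makes two further assumptions:

- *Realizability* requires $p_{*,\theta}=p_{\theta^*}$ for some parameter $\theta^*$.
- *Explorability* implies that $\mathbb E_{p_\theta}\big[\|g_\theta\|\sum_t\operatorname{Cov}_{a\sim\pi_b(\cdot|s_t)}\varphi(s_t,a)\big]\succeq\lambda_*I$ for every $b$ on the segment from $\theta$ to $\theta^*$.

We use them only to compare results.

**Proposition 1.** *If both conditions hold at $\theta$, $\|g_\theta\|\le G$, and $B\ge\sqrt{G/\lambda_*}$, then $V_\theta=Z_\theta^2-\|\nabla J(\theta)\|^2$.*

### 3.1 A robust convex objective

One pilot sample will have to serve many targets, so we work with a general integrand. Fix an *anchor* $\bar\theta$, and write $p=p_{\bar\theta}$ and $w_b=p/p_b$. Let $f$ be a vector-valued function of the trajectory, with $\|f\|\le C$ and mean $\mu=\mathbb E_pf$. Its IS variance under $p_b$ is
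$$\mathcal V(f,b)=\mathbb E_p[w_b\|f\|^2]-\|\mu\|^2.$$

The variable $w_b\|f\|^2$ can be very heavy-tailed, even at the best $b$. We therefore dampen its large values. For $\beta\in(0,1/2]$, let
$$\Lambda=4C^2/\beta,\qquad \mathcal L(x)=\min\{x,\Lambda\}+\Lambda\log_+(x/\Lambda).$$
Draw independent pilot trajectories $\tau_1,\dots,\tau_n\sim p$. Given a radius $B'$, let $\hat b$ solve
$$\min_{\|b-\bar\theta\|\le B'}\ \frac1n\sum_{i=1}^n\mathcal L\big(w_b(\tau_i)\|f(\tau_i)\|^2\big)\tag{3}$$
up to an additive error $\Lambda/n$.

Problem (3) is convex, because $b\mapsto\log w_b$ is convex and $u\mapsto\mathcal L(e^u)$ is convex and nondecreasing. The loss measures the second moment below the threshold $\Lambda$, and a cross-entropy above it.

### 3.2 Defensive estimation with a control variate

Let $\hat\mu=\frac1n\sum_if(\tau_i)$. Draw a fresh trajectory from $\Phi=\beta p+(1-\beta)p_{\hat b}$, by choosing one of the two policies at the start of the episode. Return
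$$X_f=\hat\mu+\frac{w_{\hat b}(\tau)f(\tau)-\hat\mu}{\beta w_{\hat b}(\tau)+1-\beta}.\tag{4}$$
The fraction equals $(pf-p_{\hat b}\hat\mu)/\Phi$. Hence, for every pilot sample,
$$\mathbb E_\Phi X_f=\mu\qquad\text{and}\qquad\|X_f-\hat\mu\|\le C/\beta.$$
The control variate $\hat\mu$ prevents the defensive mixture from adding a variance of order $\|\mu\|^2$.

## 4 Theoretical Analysis

Assumptions 1 and 2 hold throughout.

### 4.1 Variance of the Learned Behavioral Policy

**Theorem 1.** *Let $\mathcal F$ be a finite family of integrands bounded by $C$, let $\delta\in(0,1)$, and set*
$$\iota=\log\frac{8|\mathcal F|}{\delta}+d\log\left(1+\frac{8n\kappa B'(\sqrt d+\kappa B')}{\delta}\right).$$
*With probability at least $1-\delta$ over the pilot sample, every $f\in\mathcal F$ satisfies*
$$\operatorname{Var}_\Phi[X_f]\le\left(\frac{1+\beta}{1-\beta}\right)^2\inf_{\|b-\bar\theta\|\le B'}\mathcal V(f,b)+\frac{125\,C^2\iota}{\beta^2n}.$$

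**Remark 1.** Suppose $\|g_\theta\|\le G$, and take $\bar\theta=\theta$, $B'=B$ and $\mathcal F=\{g_\theta\}$. Then (4) is an unbiased gradient estimator with variance at most
$$(1+16\beta)V_\theta+\widetilde O\big(dG^2/(\beta^2n)\big).$$
With $\beta=n^{-1/3}$, this tends to $V_\theta$. Theorem 4 of Papini et al. (2024) gives $9Z_\theta^2-\|\nabla J(\theta)\|^2+O(n^{-1/2})$, in a setting where the optimum is $Z_\theta^2-\|\nabla J(\theta)\|^2$.

### 4.2 Convergence Rate

Recursive variance reduction needs accurate estimates of gradient *differences*. The usual estimators of these differences have a variance that $V_\theta$ does not directly control. Instead, we express each difference through gradients at well-separated targets. The following lemma makes this possible.

**Lemma 1.** *For $\theta\in\Theta$, a unit vector $e\in\Theta$ and $|u|<1/(4\kappa)$,*
$$\nabla J(\theta+ue)=\sum_{j\ge0}a_ju^j,\qquad\text{with}\quad\|a_j\|\le2\bar R(4\kappa)^{j+1}.$$

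For $0<\epsilon\le G$, set
$$\ell=\max\{24,\lceil2\log(G/\epsilon)\rceil\},\qquad r=\frac1{8\kappa\sqrt\ell},\qquad m=\left\lceil\frac{4G}\epsilon\right\rceil,\qquad K=1+\left\lfloor\frac{3\Delta}{r\epsilon}\right\rfloor,$$
$$n=\lceil\sqrt d\,G/\epsilon\rceil,\qquad C=2G\ell,\qquad\beta=\tfrac12,\qquad B'=B+2r.$$
For $j\in[2\ell]$, define
$$\omega_j=\frac{(2j-1)\pi}{2\ell},\qquad u_j=\sin\omega_j,\qquad c_j=\frac{(-1)^{j+1}}{4\ell\sin^2(\omega_j/2)}.$$
By Riesz's formula (Proposition 2), every polynomial $P$ of degree at most $\ell$ satisfies
$$P'(0)=\sum_jc_jP(u_j),\qquad\text{and}\qquad\sum_j|c_j|=\ell.\tag{5}$$

Given an anchor $\bar\theta$, consider the cubic grid in $\Theta$ with origin $\bar\theta$ and mesh $re^{-\ell}/\sqrt d$. Let $\mathcal U$ be the set of grid points within distance $2r$ of $\bar\theta$. Then $|\mathcal U|\le(1+4\sqrt d\,e^\ell)^d$. For $\theta\in\mathcal U$, let $f_\theta$ be the projection of $(p_\theta/p_{\bar\theta})g_\theta$ onto the centered ball of radius $C$.

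For $\|\theta-\bar\theta\|\le2r$, the subroutine $\mathrm{Est}(\theta,M)$ does the following:

1. It rounds each coordinate of $\theta$ toward $\bar\theta$, obtaining $\theta'\in\mathcal U$.
2. It solves (3) for $f_{\theta'}$ on the current pilot sample.
3. It returns the average of $M$ fresh copies of (4).

The grid is never enumerated.

> **Algorithm 1: Recursive Policy Gradient with Behavioral Policy Optimization**
>
> Set $\theta\gets\theta_0$. Repeat the following epoch $K$ times, then return $\theta$.
>
> 1. Set $\bar\theta\gets\theta$ and collect $n$ pilot trajectories with $\pi_{\bar\theta}$.
> 2. Set $v\gets\mathrm{Est}(\theta,N)$.
> 3. Repeat $m$ times:
>    - If $\|v\|\le3\epsilon/4$, stop and return $\theta$.
>    - Set $e\gets v/\|v\|$.
>    - Set $v\gets v+\frac1m\sum_{j=1}^{2\ell}c_j\,\mathrm{Est}\big(\theta+ru_je,\ \lceil N|c_j|/m\rceil\big)$.
>    - Set $\theta\gets\theta+(r/m)e$.

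The next lemma shows that the projection has a negligible effect. Let $\zeta=2G\ell e^{-\ell}$.

**Lemma 2.** *For every $\theta\in\mathcal U$,*
$$\|\mathbb E_{p_{\bar\theta}}f_\theta-\nabla J(\theta)\|\le\zeta\qquad\text{and}\qquad\inf_{\|b-\bar\theta\|\le B'}\mathcal V(f_\theta,b)\le V_\theta+2G\zeta.$$

We need a variance bound only near policies that are at least as good as the initial one. Let $V$ satisfy
$$V_\theta\le V\quad\text{for all }\theta\in\Theta\text{ within distance }1/\kappa\text{ of }\{\theta'\in\Theta:J(\theta')\ge J(\theta_0)\}.\tag{6}$$
Let $\iota$ be as in Theorem 1, for a family of size $|\mathcal U|$ and failure probability $\delta/(2K)$. Set
$$W=9V+G\epsilon+\frac{500C^2\iota}{n},\qquad N=\left\lceil\left(\frac{128(1+\ell)W}{\epsilon^2}+\frac{22C}{\epsilon}\right)\log\frac{4K}\delta\right\rceil.$$

**Theorem 2** (Main result). *Let $0<\epsilon\le G$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns a parameter satisfying (2). It always uses at most*
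$$K\big(n+(1+\ell)N+2\ell m\big)=\widetilde O\left(\Big(1+\frac{\kappa\Delta}{\epsilon}\Big)\Big(\frac V{\epsilon^2}+\frac{\sqrt d\,G}{\epsilon}\Big)\right)$$
*trajectories. Here $\widetilde O$ hides absolute constants and polylogarithmic factors in $d$, $G/\epsilon$, $\kappa\Delta/\epsilon$, $\kappa B$ and $1/\delta$.*

Running the algorithm with accuracy $\epsilon/2$ and $\delta=\epsilon/(2G)$ gives $\mathbb E\|\nabla J(\theta_{\rm out})\|\le\epsilon$, which is the criterion of Papini et al. (2024).

**Remark 2.** Corollary 1 of that paper treats $\widetilde V$ as a uniform bound on $18Z_\theta^2-\|\nabla J(\theta)\|^2$. Wherever its assumptions hold, Proposition 1 gives $V_\theta\le\widetilde V/18$. Moreover, $\lambda_*$ now enters only through logarithms. With the other parameters fixed and logarithms omitted, the guarantees compare as follows.

| Method | General bound | $V,\widetilde V=O(\epsilon^{2/3})$ | $V,\widetilde V=O(\epsilon)$ |
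|---|---|---|---|
| Papini et al. (2024) | $\widetilde V\epsilon^{-4}+\epsilon^{-10/3}$ | $\epsilon^{-10/3}$ | $\epsilon^{-10/3}$ |
| DEF-PG (Paczolay et al., 2026) | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| Theorem 2 | $V\epsilon^{-3}+\epsilon^{-2}$ | $\epsilon^{-7/3}$ | $\epsilon^{-2}$ |

### 4.3 Lower Bounds

In this section, an algorithm knows the policy class and all problem constants. It observes complete trajectories, may choose its actions arbitrarily, and may reuse its data freely. We call it *passive* if it collects each trajectory with some target policy $\pi_\theta$, $\theta\in\Theta$, which it may select adaptively and at random.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $\rho=\lceil c_0\log(2+G/\epsilon)\rceil$, and suppose that*
$$\rho^7\epsilon\le\Delta\le\rho^{-7}\sqrt V,\qquad V\le G^2,\qquad d\ge5\rho.$$
*Consider the $d$-dimensional instances with $T=\sigma=1$ and $B=d$ for which $G$, $\Delta$ and $V$ are valid bounds. Suppose that an algorithm uses at most $N$ trajectories and achieves (2) with probability at least $1/2$ on each instance. Then:*

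*(a) $N\ge\rho^{-21}\Delta V/\epsilon^3$, even if only instances with $\Theta=\mathbb R^d$ are allowed.*

*(b) If $d\le V/\epsilon^2$, then $N\ge\rho^{-21}\Delta\sqrt d\,G/\epsilon^2$.*

*(c) If the algorithm is passive, then $N\ge\rho^{-21}\Delta G\sqrt V/\epsilon^3$.*

Since $\kappa=1$ here, Theorems 2 and 3 determine the minimax sample complexity in the range of (b):
$$\widetilde\Theta\left(\frac{\Delta V}{\epsilon^3}+\frac{\Delta\sqrt d\,G}{\epsilon^2}\right).$$

**Remark 3.** Take $d=5\rho$ and $V\ge G\epsilon$. Up to logarithms, every passive algorithm needs $G/\sqrt V$ times as many trajectories as Algorithm 1 in the worst case. For $G=1$, $V=\epsilon$ and $\Delta=\rho^{-7}\sqrt\epsilon$, the two costs are $\widetilde\Omega(\epsilon^{-2})$ and $\widetilde O(\epsilon^{-3/2})$. The instances for (b) and (c) use a behavioral class larger than the target class.

## 5 Related Works

**Control Variates and Adaptive Proposals** Defensive mixtures are due to Hesterberg (1995). Using a mixture component as a control variate, as (4) does, is due to Owen and Zhou (2000). Ryu and Boyd (2014) exploit the convexity of the IS variance over an exponential family, and Akyildiz and Míguez (2021) derive convergence rates from it. The logarithmic damping in (3) is in the spirit of Catoni (2012). Aolaritei et al. (2025) obtain the optimal asymptotic variance in convex stochastic optimization with a learned proposal.

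**Variance-Reduced Policy Gradient Algorithms** SRVR-PG (Xu et al., 2020) attains $O(\epsilon^{-3})$ when the importance weights have uniformly bounded variance. DEF-PG (Paczolay et al., 2026) removes that condition and covers more general policies than we do. When $V$ is comparable to the on-policy moments, Theorem 2 does not improve on it. RT-PG (Montenegro et al., 2026) attains $\widetilde O(\epsilon^{-2})$ by reusing trajectories and, as we do, handles the reuse by a covering of the targets. It needs the uniform bound on the weights, which fails for Gaussian policies with unrestricted means. All these methods are passive, so Theorem 3(c) applies to them.

**Higher-Order Smoothness** Normalized recursive updates follow SPIDER (Fang et al., 2018), and Shen et al. (2019) build such a recursion from Hessian-vector products. High-order differences in stochastic approximation go back to Fabian (1967). He (2024) obtains $\widetilde O(\epsilon^{-3-1/p})$ under $p$-th order smoothness by extrapolating gradients. Wu et al. (2026) use Chebyshev gradient differences of growing order, with independent batches at the nodes, in bilevel optimization. Our recursion uses the same device. Lemma 1 shows that it requires no extra assumption here.

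**Active Importance Sampling** Hanna et al. (2017) learn a behavioral policy for policy evaluation. The closest work to ours is Papini et al. (2024), from which we take the BPO problem, the policy model, and the alternation of pilot and estimation samples. Molaei et al. (2026) extend the approach to actor-critic methods. Huang et al. (2026) optimize the sampling of single actions given a critic oracle. They improve the variance constant of an $O(\epsilon^{-4})$ rate.

**Lower Bounds** Our hard instances follow the hidden-path and chain principles of Vavasis (1993), Carmon et al. (2020) and Arjevani et al. (2023). Paczolay et al. (2026) prove an $\Omega(\epsilon^{-3})$ bound in an oracle model that hides states and actions and lets rewards depend on the parameter. Theorem 3 concerns fully observed trajectories and criterion (2).

## 6 Discussion and Conclusions

For subgaussian exponential-family policies, the leading cost of finding a stationary policy is proportional to the variance under the best behavioral policy. Learning that policy adds a term of order $\epsilon^{-2}$, which cannot be avoided in general.

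The results have some limits. Algorithm 1 is tuned with upper bounds on the problem constants, including $V$. It solves one convex program per queried target, and we have not evaluated it numerically. The lower bounds use both conditions in (2), hold in the stated parameter range, and do not address the dependence on the horizon. Adapting to an unknown $V$ and treating nonlinear parametrizations remain open.

## References

- Ö. D. Akyildiz and J. Míguez. Convergence rates for optimised adaptive importance samplers. *Statistics and Computing*, 2021.
- L. Aolaritei, B. Van Parys, H. Lam, and M. I. Jordan. Stochastic optimization with optimal importance sampling. arXiv:2504.03560, 2025.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- J. Baxter and P. Bartlett. Infinite-horizon policy-gradient estimation. *JAIR*, 2001.
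- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.*, 1967.
- C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- J. Hanna, P. Thomas, P. Stone, and S. Niekum. Data-efficient policy evaluation through behavior policy search. *ICML*, 2017.
- C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488, 2024.
- T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.
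- J. Huang, B. Cilingiroglu, T. Dreossi, Q. Bai, and Z. Zhou. Variance-reduced post-training via action-level behavior policy optimization. arXiv:2612.40903, 2026.
- M. Molaei, G. Paczolay, M. Papini, A. M. Metelli, and M. Restelli. Actor-critic with active importance sampling. arXiv:2605.07094, 2026.
- A. Montenegro, F. Mansutti, M. Mussi, M. Papini, and A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. *ICML*, 2026.
- A. Owen and Y. Zhou. Safe and effective importance sampling. *JASA*, 2000.
- G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026. First published in 2024.
- M. Papini, G. Manganini, A. M. Metelli, and M. Restelli. Policy gradient with active importance sampling. arXiv:2405.05630, 2024.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
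- E. Ryu and S. Boyd. Adaptive importance sampling via stochastic convex programming. arXiv:1412.4845, 2014.
- Z. Shen, A. Ribeiro, H. Hassani, H. Qian, and C. Mi. Hessian aided policy gradient. *ICML*, 2019.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optimization*, 1993.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638, 2026.
- P. Xu, F. Gao, and Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. *ICLR*, 2020.
- R. Yuan, R. Gower, and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.
- A. Zygmund. *Trigonometric Series*, Vol. II. Cambridge University Press, 1959.

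## Appendix A: Omitted Proofs

Assumption 2 gives $\operatorname{Cov}_{\pi_b(\cdot|s)}\varphi\preceq\sigma^2I$. By successive conditioning, it also shows that each partial sum $\sum_{l\le t}\bar\varphi_b(s_l,a_l)$ is $\kappa$-subgaussian under $p_b$. We use both facts repeatedly.

### A.1 Proofs of Sections 2 and 3

**Lemma 3.** *Condition (1) holds for every $G\ge2\bar R\kappa\sqrt k$, where $k=\dim\Theta$.*

*Proof.* Let $\Psi_t=\sum_{l\le t}\nabla\log\pi_\theta(a_l|s_l)$, and let $\xi$ be an independent standard Gaussian vector in $\Theta$. Then
$$\mathbb E e^{\|\Psi_t\|^2/(4\kappa^2)}=\mathbb Ee^{\xi^\top\Psi_t/(\sqrt2\kappa)}\le\mathbb Ee^{\|\xi\|^2/4}=2^{k/2}.$$
Put $x=\|\Psi_t\|/(2\kappa\sqrt k)$. Jensen's inequality gives $\mathbb Ee^{x^2}\le\sqrt2$. Since $x\le x^2+1/4$, we get $\mathbb Ee^x\le e$. For either estimator, $\|g_\theta\|/\bar R$ is at most a fixed convex combination of the $\|\Psi_t\|$. Convexity of the exponential finishes the proof. ∎

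**Proof of Proposition 1.** The function $b\mapsto Z_\theta D_{\rm KL}(p_{*,\theta}\|p_b)$ attains its minimum, zero, at $\theta^*$. Its Hessian is the matrix in the explorability condition. Hence
$$\frac{\lambda_*}2\|\theta-\theta^*\|^2\le Z_\theta D_{\rm KL}(p_{*,\theta}\|p_\theta)\le Z_\theta\log\frac G{Z_\theta}\le\frac Ge.$$
Thus $\|\theta-\theta^*\|\le B$, so the unrestricted optimum is feasible. ∎

### A.2 Proofs of Section 4.1

**Proof of Theorem 1.** Let $\mathbb E$ denote expectation under $p$, and let $\widehat{\mathbb E}$ denote the pilot average. For $f\in\mathcal F$ and a feasible $b$, define
$$x_b=w_b\|f\|^2,\qquad Y_b=\min\{x_b,\Lambda\}-\mu^\top f,\qquad U_b=\mathbb EY_b.$$
Then
$$\mathcal V(f,b)=U_b+\mathbb E(x_b-\Lambda)_+.\tag{7}$$

*Step 1: two bounds in terms of $U_b$.* Let $D_b=\beta w_b+1-\beta$. We claim that
$$\mathbb EY_b^2\le2\Lambda U_b\qquad\text{and}\qquad\mathbb E\frac{\|w_bf-\mu\|^2}{w_bD_b}\le\frac{U_b}{1-\beta}.\tag{8}$$
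Drop the subscript $b$, and put
$$\psi=\min\{x,\Lambda\}-2\mu^\top f+\|\mu\|^2/w.$$
Since $\mathbb E[1/w]=1$, we have $\mathbb E\psi=U$. Note also that $|\mu^\top f|\le C^2\le\Lambda/8$.

On $\{x\le\Lambda\}$, we have $\psi=\|wf-\mu\|^2/w$ and $Y=(wf-\mu)^\top f$. So $Y^2\le x\psi\le\Lambda\psi$. The second integrand in (8) equals $\psi/D\le\psi/(1-\beta)$.

On $\{x>\Lambda\}$, we have $w\ge8$, $\psi\ge3\Lambda/4$ and $|Y|\le9\Lambda/8$. So $Y^2\le2\Lambda\psi$. Since $D\ge\beta(w+1)$, the second integrand is at most $C^2(w+1)/(\beta w)\le\Lambda/2\le\psi$. Taking expectations proves (8).

*Step 2: uniform concentration.* Let $\eta=\Lambda\iota/(\beta n)$, so that $\Lambda/n\le\Lambda\iota/n\le\eta/2$. We have $|Y_b-U_b|\le5\Lambda/4$. For fixed $f$ and $b$, Proposition 3 and (8) give, with probability at least $1-2e^{-\iota}$,
$$|\widehat{\mathbb E}Y_b-U_b|\le\sqrt{\frac{4\Lambda U_b\iota}n}+\frac{5\Lambda\iota}{6n}\le\beta U_b+\frac{3\eta}2.\tag{9}$$

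On the feasible ball, $b\mapsto\log w_b(\tau)$ is Lipschitz with constant
$$\Gamma(\tau)=\Big\|\sum_t\bar\varphi_{\bar\theta}(s_t,a_t)\Big\|+\kappa^2B'.$$
Hence $b\mapsto Y_b$ is $\Lambda\Gamma$-Lipschitz. Moreover, $\mathbb E\Gamma\le\bar\Gamma:=\kappa(\sqrt d+\kappa B')$. By Markov's inequality, $\widehat{\mathbb E}\Gamma\le2\bar\Gamma/\delta$ with probability at least $1-\delta/2$.

Take a net of the ball with radius $\delta/(4n\bar\Gamma)$ and size $\mathcal M\le(1+8nB'\bar\Gamma/\delta)^d$. Suppose that (9) holds on the net and that the bound on $\widehat{\mathbb E}\Gamma$ holds. Moving to the nearest net point changes $|\widehat{\mathbb E}Y_b-U_b|-\beta U_b$ by at most $\Lambda/n$. Therefore
$$|\widehat{\mathbb E}Y_b-U_b|\le\beta U_b+2\eta\qquad\text{for all feasible }b.\tag{10}$$

*Step 3: the comparator and the pilot mean.* By Fatou's lemma and compactness, $\mathcal V(f,\cdot)$ has a minimizer $b^*$ on the ball. Its value is finite because $\bar\theta$ is feasible. We have
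$$\mathbb E\exp\big(\log_+(x_{b^*}/\Lambda)\big)=1+\mathbb E(x_{b^*}-\Lambda)_+/\Lambda.$$
The exponential Markov inequality thus gives, with probability at least $1-e^{-\iota}$,
$$\widehat{\mathbb E}\big[\Lambda\log_+(x_{b^*}/\Lambda)\big]\le\mathbb E(x_{b^*}-\Lambda)_++\eta/2.\tag{11}$$
Next, $\mathbb E\|\hat\mu-\mu\|\le C/\sqrt n$. The bounded differences inequality gives, with probability at least $1-e^{-\iota}$,
$$\|\hat\mu-\mu\|^2\le(1+\sqrt{2\iota})^2C^2/n\le6C^2\iota/n.\tag{12}$$
So (10)–(12) hold for all $f\in\mathcal F$, except with probability at most $\delta/2+4\mathcal M|\mathcal F|e^{-\iota}\le\delta$.

*Step 4: conclusion.* On this event, use (10), then the near-optimality of $\hat b$, and then (7), (10) and (11):
$$\begin{aligned}(1-\beta)U_{\hat b}&\le\widehat{\mathbb E}\mathcal L(x_{\hat b})-\mu^\top\hat\mu+2\eta\\&\le\widehat{\mathbb E}Y_{b^*}+\widehat{\mathbb E}\big[\Lambda\log_+(x_{b^*}/\Lambda)\big]+\tfrac52\eta\\&\le(1+\beta)\mathcal V(f,b^*)+5\eta.\end{aligned}$$
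At $b=\hat b$, we have $\Phi=Dp_{\hat b}=(D/w)p$ and
$$X_f-\mu=\frac{wf-\mu}D+\Big(1-\frac1D\Big)(\hat\mu-\mu).$$
Also, $\mathbb E_\Phi(1-1/D)^2=\mathbb E_{p_{\hat b}}[1/D]-1\le\beta/(1-\beta)$. Apply the inequality $\|u+v\|^2\le(1+\beta)\|u\|^2+(1+1/\beta)\|v\|^2$, together with (8) and (12):
$$\operatorname{Var}_\Phi[X_f]\le\frac{1+\beta}{1-\beta}\big(U_{\hat b}+\|\hat\mu-\mu\|^2\big)\le\Big(\frac{1+\beta}{1-\beta}\Big)^2\mathcal V(f,b^*)+30\eta+\frac{18C^2\iota}n.$$
The last two terms sum to at most $125C^2\iota/(\beta^2n)$. ∎

### A.3 Proofs of Section 4.2

**Proof of Lemma 1.** Fix a second unit vector $e'\in\Theta$. For complex $z,z'$ of modulus at most $1/(4\kappa)$, let
$$\chi(s,a)=(ze+z'e')^\top\bar\varphi_\theta(s,a),\qquad M(s)=\mathbb E_{a\sim\pi_\theta(\cdot|s)}\exp\chi(s,a).$$
Put $y=1/(8T)$. At every state, Assumption 2 gives $\mathbb E|\exp\chi|\le e^y$. Combined with the convexity of $\cosh$, it also gives $\mathbb E\cosh|\chi|\le e^y$.

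We have $\mathbb E\chi=0$ and $|\exp\chi-1-\chi|\le2(\cosh|\chi|-1)$. Therefore
$$|M(s)|\ge3-2e^y\ge e^{-3y}.$$
The last inequality holds on $[0,1/8]$, because the difference is concave and is nonnegative at both ends. Define
$$\mathcal J(z,z')=\mathbb E_{p_\theta}\Big[R(\tau)\prod_{t<T}\frac{\exp\chi(s_t,a_t)}{M(s_t)}\Big].$$
The integrand is holomorphic in the open polydisc. It is dominated by a constant times
$$\exp\Big(\frac1{4\kappa}\sum_t\big(|e^\top\bar\varphi_\theta(s_t,a_t)|+|e'^\top\bar\varphi_\theta(s_t,a_t)|\big)\Big),$$
which is integrable. So $\mathcal J$ is holomorphic there. Successive conditioning gives $|\mathcal J|\le\bar Re^{4yT}\le2\bar R$.

For real arguments, $\mathcal J(z,z')=J(\theta+ze+z'e')$. The coefficient of $z^jz'$ is thus $a_j^\top e'$, and Cauchy's estimate bounds it by $2\bar R(4\kappa)^{j+1}$. Take the supremum over $e'$. ∎

**Proof of Lemma 2.** Let $\omega=p_\theta/p_{\bar\theta}$. Assumptions 1 and 2 give
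$$\log\omega\le(\theta-\bar\theta)^\top\sum_t\bar\varphi_\theta(s_t,a_t)+\tfrac12\kappa^2\|\theta-\bar\theta\|^2.$$
Since $\kappa^2\|\theta-\bar\theta\|^2\le1/(16\ell)$, the event $\omega>2$ forces the first term to exceed $1/2$. By subgaussianity, this has probability at most $e^{-2\ell}$ under $p_\theta$.

By (1) and the inequality $x_+\le e^{x-1}$, we have $\mathbb E_{p_\theta}(\|g_\theta\|-G\ell)_+\le Ge^{-\ell}$. Hence the bias is at most
$$\mathbb E_{p_{\bar\theta}}(\omega\|g_\theta\|-C)_+=\mathbb E_{p_\theta}(\|g_\theta\|-C/\omega)_+\le Ge^{-\ell}+G\ell e^{-2\ell}\le\zeta.$$

For the second claim, let $\mu=\mathbb E_{p_{\bar\theta}}f_\theta$. Since $\|f_\theta\|\le\omega\|g_\theta\|$,
$$\mathcal V(f_\theta,b)\le\operatorname{Var}_{p_b}\Big[\frac{p_\theta}{p_b}g_\theta\Big]+\|\nabla J(\theta)\|^2-\|\mu\|^2\le\operatorname{Var}_{p_b}\Big[\frac{p_\theta}{p_b}g_\theta\Big]+2G\zeta.$$
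Finally, $\|b-\theta\|\le B$ implies $\|b-\bar\theta\|\le B'$. ∎

**Proof of Theorem 2.** Our choice of $\ell$ gives $e^{-\ell/2}\le\epsilon/G$ and $128\ell^2e^{-\ell/2}\le1$. Hence
$$4\ell\zeta\le\epsilon/16.\tag{13}$$
Condition on the history before an epoch whose anchor satisfies $J(\bar\theta)\ge J(\theta_0)$. Every target queried in that epoch is within distance $2r\le1/\kappa$ of $\bar\theta$.

*Step 1: the pilot.* Apply Theorem 1 to $\{f_\theta:\theta\in\mathcal U\}$, and use Lemma 2, (6) and (13). With probability at least $1-\delta/(2K)$, the estimator (4) has variance at most $W$ at every point of $\mathcal U$. Condition on such a pilot sample. The bound is simultaneous, so it also covers targets that depend on the pilot.

*Step 2: the bias.* For any $\theta$ and unit vector $e$ in $\Theta$, let $\phi(u)=\nabla J(\theta+rue)$. We have $4\kappa r\le1/8$ and $\bar R\kappa\le G$. By Lemma 1, the $j$-th Taylor coefficient of $\phi$ has norm at most $8^{1-j}G$. This has three consequences:

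1. The gradient $\nabla J$ is $(G/r)$-Lipschitz.
2. On $[-1,1]$, the function $\phi$ is within $\frac87G\,8^{-\ell}\le\zeta$ of its Taylor polynomial of degree $\ell$. By (5), $\|\sum_jc_j\phi(u_j)-\phi'(0)\|\le\ell\zeta$.
3. We have $\|\phi(1/m)-\phi(0)-\phi'(0)/m\|\le G/(7m^2)$.

Rounding moves a target by at most $re^{-\ell}$. By the first consequence and Lemma 2, the conditional mean of each call to $\mathrm{Est}$ is within $2\zeta$ of the requested gradient.

So the conditional mean of one increment of $v$ differs from the true increment of $\nabla J(\theta)$ by at most $3\ell\zeta/m+G/(7m^2)$. Including the initial estimate, the accumulated bias is at most
$$2\zeta+3\ell\zeta+\frac G{7m}\le\frac\epsilon{16}+\frac\epsilon{28}\le\frac\epsilon8.$$

*Step 3: the noise.* The remaining part of $v-\nabla J(\theta)$ is a martingale with one increment per fresh trajectory. Each increment is a centered copy of (4), multiplied by a coefficient of absolute value at most $1/N$. The absolute values of these coefficients sum to at most $1+\ell$.

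A centered copy of (4) has norm at most $4C$. So the increments are bounded by $4C/N$, and their conditional variances sum to at most $(1+\ell)W/N$. By Proposition 3 and the choice of $N$, the martingale stays within $\epsilon/8$ with probability at least $1-\delta/(2K)$. On this event, $\|v-\nabla J(\theta)\|\le\epsilon/4$ at every stopping test of the epoch.

*Step 4: progress.* If the algorithm stops, then $\|\nabla J(\theta)\|\le\epsilon$. Otherwise, $e^\top\nabla J(\theta)\ge\|v\|-\epsilon/4\ge\epsilon/2$, and
$$J\Big(\theta+\frac rme\Big)-J(\theta)\ge\frac rm\Big(\frac\epsilon2-\frac G{2m}\Big)\ge\frac{3r\epsilon}{8m}.$$
Thus $J$ increases at every step, and the next anchor again satisfies $J\ge J(\theta_0)$.

By induction and a union bound, these conclusions hold in all epochs with probability at least $1-\delta$. Completing $K$ epochs would raise $J$ by at least $3Kr\epsilon/8>\Delta$, which is impossible. So the algorithm stops at a point satisfying (2).

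*Step 5: the cost.* An inner step uses at most $N\ell/m+2\ell$ trajectories, which gives the stated count. Finally, $\iota=\widetilde O(d)$. Hence $W=9V+\widetilde O(\sqrt d\,G\epsilon)$ and $N=\widetilde O(V/\epsilon^2+\sqrt d\,G/\epsilon)$. ∎

### A.4 Proofs of Section 4.3

Notation in this subsection is local. We take $c_0$ large, so that $\rho$ exceeds any absolute constant we need. Note that $G/\epsilon\le e^{\rho/c_0}$.

The hard instance is a corridor of rooms. Entering a room requires a hidden vector, which is the average of $S$ random shares. A share is revealed only by playing the right key in the preceding room, and there are $M$ possible keys.

**Parameters** Let $S\ge1$ be an integer and let $M=2^\nu\ge1$ satisfy
$$\epsilon^2S\le\rho^{-14}V,\qquad\epsilon M\sqrt S\le\rho^{-7}G.\tag{14}$$
In particular, $\nu\le\rho$. Put $L=\rho^6$ and $K=\lfloor\Delta/(16\epsilon L)\rfloor-2$, so that $K\ge\Delta/(32\epsilon L)$.

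**Policies** The initial state is $\star$ with probability $1/2$. Otherwise it is uniform on $\{0,1\}\times[S]$. An action is
$$(y,x^0,x^1,c)\in\mathbb R\times\mathbb R^\rho\times\mathbb R^\rho\times\{\pm1\}^\nu.$$
We write $x=(x^0,x^1)$ and $x^{[k]}=x^{k\bmod2}$. The base measure is standard Gaussian in $(y,x)$ and uniform in $c$.

The feature vector consists of $(y,x)$, followed by one block of length $\nu$ for each state $(i,s)$. The block of the current state contains $c$, and the other blocks are zero. In state $\star$, all blocks are zero. The coordinates are independent Gaussians or signs under every policy, so Assumption 2 holds with $\sigma=1$.

Let $\Theta$ consist of the first $2\rho+1$ coordinates. Under a target policy, $(y,x)=\theta+\xi$ with $\xi$ standard Gaussian, and $c$ is uniform. We write $\theta^{[k]}$ for the mean of $x^{[k]}$. The initial parameter is $\theta_0=(L/2,0,0)$.

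**Hidden data** For $k\in[K]$ and $s\in[S]$, draw independent uniform *shares* $z_{k,s}\in\{\pm20\rho\sqrt S\}^\rho$. Set $z_{0,s}=0$ and $z_k=\frac1S\sum_sz_{k,s}$. For $0\le k\le K$ and $s\in[S]$, draw independent uniform *keys* $c_{k,s}\in\{\pm1\}^\nu$.

Call the draw *regular* if $\|z_k\|_\infty\le\rho^2/2$ for all $k$. By Hoeffding's inequality, this has probability at least $1-2K\rho e^{-\rho^2/3200}\ge0.9$.

For part (c), we use a *common-key variant*. In it, all keys equal $(1,\dots,1)$, and all states $(i,s)$ share a single feature block.

**Rewards** For $0\le k\le K$, room $k$ is the interval $I_k=[kL,(k+1)L)$. Define
$$\mathcal O=\bigcup_{k=0}^K\big\{(y,x):y\in I_k,\ \|x\|_\infty\le\rho^2,\ \|x^{[k]}-z_k\|_\infty\le3\rho\big\},$$
$$\lambda_k(y)=\min\big\{1,\big(2-8\operatorname{dist}(y,I_k)/L\big)_+\big\},$$
$$H_s(y,x)=\sum_{k=0}^K\lambda_k(y)\Big(z_{k,s}^\top x^{[k]}-\tfrac12\|x^{[k]}\|^2\Big).$$
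At most two of the $\lambda_k$ are nonzero at any point.

The reward is zero when $(y,x)\notin\mathcal O$. For $(y,x)\in\mathcal O$ with $y\in I_k$, it is
$$R(\star,a)=2(50\Delta+8\epsilon y),\qquad R((i,s),a)=32\epsilon M\,H_s(y,x)\,\mathbf 1\{i=k\bmod2,\ c=c_{k,s}\}.$$
Let $H=\frac1S\sum_sH_s$. Averaging over the state and over $c$ gives
$$J(\theta)=\mathbb EF(\theta+\xi),\qquad\text{where}\quad F=\mathbf 1_{\mathcal O}\cdot\big(50\Delta+8\epsilon(y+H)\big).$$
Let $q=\mathbb P(\|\xi\|_\infty>\rho)\le2(2\rho+1)e^{-\rho^2/2}$. For large $c_0$, we have $q\le0.01$ and $51\Delta\sqrt q\le\epsilon$.

**Lemma 4.** *For a regular draw, $\Delta$, $G$ and $V$ are valid bounds with $B=d$, for any dimension $d$ that accommodates the features.*

*Proof.* If $\|x\|_\infty\le\rho^2$, then
$$\big|z_k^\top x^{[k]}-\tfrac12\|x^{[k]}\|^2\big|\le\rho^5\qquad\text{and}\qquad|H_s|\le2\rho^5\sqrt S.\tag{15}$$
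So $|y+H|\le(K+2)L$ on $\mathcal O$, and $F\in[49.5\Delta,50.5\Delta]$ there. The cube of half-width $\rho$ around $\theta_0$ lies in $\mathcal O$, and $y+H\ge0$ on it. Hence $J(\theta_0)\ge49.5\Delta$, and $\Delta$ is valid.

By (14) and (15), $|R|\le101\Delta+64\rho^5\epsilon M\sqrt S=O(G/\rho^2)$. Lemma 3, applied in dimension $2\rho+1$, shows that $G$ is valid.

For $V$, fix any target $\theta$. The open interval of length $L$ centered at its $y$-coordinate meets at most two rooms, and these have different parities. For each such room $k$ and each $s$, set the block of $b$ for state $(k\bmod2,s)$ to $(\log\rho)c_{k,s}$. Leave all other coordinates equal to those of $\theta$. Then $\|b-\theta\|\le\sqrt d\log\rho\le d$.

Under $\pi_b$, each selected key has probability at least $1-\nu/\rho^2\ge1/2$ in its state. Every key has probability at least $(1+\rho^2)^{-\rho}\ge e^{-\rho^2}$.

Here $g_\theta=R\xi$. Condition on the state $(i,s)$ and on a point $(y,x)\in\mathcal O$ in a room $k$ of parity $i$. The second moment of the IS estimator is then $(32\epsilon H_s)^2\|\xi\|^2/\pi_b(c_{k,s}\mid i,s)$. In state $\star$, the importance weight is one. Therefore
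$$V_\theta\le(101\Delta)^2\,\mathbb E\|\xi\|^2+(64\rho^5\epsilon)^2S\;\mathbb E\Big[\|\xi\|^2\big(2+e^{\rho^2}\mathbf 1\{|\xi_y|\ge L/2\}\big)\Big].$$
Both expectations are $O(\rho)$. So $V_\theta=O(\rho\Delta^2+\rho^{11}\epsilon^2S)=O(V/\rho^3)$, which is at most $V$. The same argument applies to the common-key variant. ∎

**Lemma 5.** *For a regular draw, every $\theta$ satisfying (2) has $\|\theta^{[K]}-z_K\|_\infty\le3\rho$.*

*Proof.* Suppose that $J(\theta)\ge J(\theta_0)$ and $\|\theta^{[K]}-z_K\|_\infty>3\rho$. We show that $\|\nabla J(\theta)\|>\epsilon$.

Let $Q$ be the cube of half-width $\rho$ around $\theta$. Since $\mathbb P(\theta+\xi\in\mathcal O)\ge49.5/50.5$, we have
$$\mathbb P(\theta+\xi\notin Q\cap\mathcal O)\le0.04.\tag{16}$$
We claim that some signed coordinate vector $e$ has the following property:
$$u\in Q\cap\mathcal O,\ \ t\ge0,\ \ u+te\in Q\quad\Longrightarrow\quad F(u+te)-F(u)\ge4\epsilon t.\tag{17}$$
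Call a room *near* if it meets the $y$-range of $Q$. There are one or two near rooms, and if there are two, they are consecutive. For a near room $k$, we have $\lambda_k=1$ on $Q$, and $\lambda_j=0$ on $Q$ for all other $j$ of the same parity.

*Case 1: some near room $k$ has $\|\theta^{[k]}-z_k\|_\infty\ge2\rho$.* Choose a coordinate that attains this norm, and let $e$ move it toward the corresponding coordinate of $z_k$. Inside $Q$, it remains at least $\rho$ away from that value. The move therefore preserves $\|x\|_\infty\le\rho^2$ and the constraint of room $k$. Any other near room constrains only the other half of $x$. So the move stays in $\mathcal O$. Along it, $\partial_eH\ge\rho$, which proves (17).

*Case 2: every near room $k$ has $\|\theta^{[k]}-z_k\|_\infty<2\rho$.* Then room $K$ is not near, so $y<KL$ throughout $Q$. Every point of $Q$ satisfies $\|x^{[k]}-z_k\|_\infty\le3\rho$ for every near $k$. Increasing $y$ inside $Q$ therefore preserves membership in $\mathcal O$. Each $\lambda_k$ is $(8/L)$-Lipschitz, so (15) shows that $y+H$ grows at rate at least $1-16\rho^5/L\ge1/2$. This proves (17) with $e$ the $y$-direction.

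Now let $\xi_-=(-e^\top\xi)_+$. The Gaussian score identity, followed by reflection of the coordinate $e$, gives
$$e^\top\nabla J(\theta)=\mathbb E\big[(e^\top\xi)F(\theta+\xi)\big]=\mathbb E\Big[\xi_-\big(F(\theta+\xi+2\xi_-e)-F(\theta+\xi)\big)\Big].$$
The reflection preserves $Q$. The difference in parentheses is:

- at least $8\epsilon\xi_-$ when $\theta+\xi\in Q\cap\mathcal O$, by (17);
- nonnegative when $\theta+\xi\in Q\setminus\mathcal O$, because $F\ge0$;
- at least $-51\Delta$ otherwise.

We have $\mathbb E\xi_-^2=1/2$ and $\mathbb E\xi_-^4=3/2$. The Cauchy–Schwarz inequality and (16) give
$$e^\top\nabla J(\theta)\ge8\epsilon\big(\tfrac12-\sqrt{0.06}\big)-51\Delta\sqrt q>\epsilon.\qquad∎$$

**Lemma 6.** *Suppose an algorithm uses at most $N\le KSM/80$ trajectories. Its output satisfies $\|\theta^{[K]}-z_K\|_\infty\le3\rho$ with probability at most $0.2$, over the draw and the run. The same holds for passive algorithms in the common-key variant.*

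*Proof.* We couple the real run with a simulated one. The simulator maintains a *frontier* $k$, initially $0$, and a set $\mathcal D\subseteq[S]$, initially empty. It returns reward zero for actions in rooms beyond $k$, and the true reward for all other actions.

While $k<K$, an action in room $k$, played in state $(k\bmod2,s)$ with $s\notin\mathcal D$, is a *test* of $c_{k,s}$. The test is a *hit* if $c=c_{k,s}$, and then $s$ is added to $\mathcal D$. Once $|\mathcal D|\ge S/2$, the frontier advances by one and $\mathcal D$ is emptied.

Rewards in room $j$ involve only the keys of that room and the shares of $z_{j-1}$, $z_j$ and $z_{j+1}$. They involve $z_{j+1,s}$ only when $c_{j,s}$ is played in its state. So, while $k<K$, the simulator needs to expose only:

- the shares of $z_0,\dots,z_k$ and the keys of rooms before $k$;
- the outcomes of the tests made so far;
- the shares $z_{k+1,s}$ with $s\in\mathcal D$.

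*Guessing ahead is unlikely.* For every $j>k$, more than $S/2$ shares of $z_j$ are unexposed. Given the exposed data and the history, they are independent and uniform.

A sum of $S'\ge1$ independent signs has atoms of mass at most $\min\{1/2,1/\sqrt{S'}\}$. The possible values of a coordinate of $z_j$ are spaced $40\rho/\sqrt S$ apart. An interval of length $6\rho$ thus contains at most $1+0.15\sqrt S$ of them. Its conditional probability is at most $1/2+0.15\sqrt2\le3/4$. The coordinates are independent, so any guess is within $3\rho$ of $z_j$ in the maximum norm with probability at most $(3/4)^\rho$.

The two runs agree unless an action beyond the frontier makes such a guess. If the final frontier is below $K$, the output is one more guess. By (14), $N\le(G/\epsilon)^3$. So the probability that any guess succeeds is at most $(N+1)(3/4)^\rho\le0.1$.

*Reaching the last room is unlikely.* A key that has not been hit is conditionally uniform over the strings not yet tested for it. A test preceded by fewer than $M/2$ tests of the same key therefore hits with probability at most $2/M$. At most $2N/M$ keys are tested $M/2$ times or more, and each key is hit at most once. So the expected number of hits is at most $4N/M$.

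For a passive algorithm, $c$ is uniform and independent of the past. The same bound then holds for any fixed keys.

Reaching frontier $K$ requires at least $KS/2$ hits. By Markov's inequality, this has probability at most $8N/(KSM)\le0.1$. Adding the two probabilities proves the lemma. ∎

**Proof of Theorem 3.** By Lemmas 4 and 5, an algorithm as in the theorem outputs a point with $\|\theta^{[K]}-z_K\|_\infty\le3\rho$ with probability at least $0.9/2>0.2$. Lemma 6 then gives
$$N>\frac{KSM}{80}\ge\frac{\Delta\,SM}{2560\,\rho^6\epsilon}.\tag{18}$$
It remains to choose $S$ and $M$ satisfying (14). The hypotheses imply $V\ge\rho^{28}\epsilon^2$. In each case, we pad the features with zeros to reach dimension $d$.

*(a)* Take $M=1$ and $S=\lfloor V/(\rho^{14}\epsilon^2)\rfloor$. There are no key blocks. Adding the zero features to $\Theta$ changes neither $J$ nor $\|g_\theta\|$, so we may take $\Theta=\mathbb R^d$. We have $SM\ge V/(2\rho^{14}\epsilon^2)$.

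*(b)* Take $S=\max\{1,\lfloor d/\rho^{14}\rfloor\}$, and let $M$ be the largest power of two allowed by (14). The number of features is at most $2\rho+1+2S\rho\le d$. Moreover,
$$SM\ge\frac{\sqrt S\,G}{2\rho^7\epsilon}\ge\frac{\sqrt d\,G}{3\rho^{14}\epsilon}.$$

*(c)* Use the common-key variant, which has at most $3\rho+1$ features. Take $S$ as in (a), and let $M$ be the largest power of two allowed by (14). Then $SM\ge G\sqrt V/(3\rho^{14}\epsilon^2)$.

Substitute each bound into (18), and absorb the numerical constant into one more factor of $\rho$. ∎

## Appendix B: Auxiliary Results

**Proposition 2** (M. Riesz's interpolation formula; Zygmund, 1959, Chapter X). *Let $\omega_j$ and $c_j$ be as in Section 4.2. Every trigonometric polynomial $t$ of degree at most $\ell$ satisfies*
$$t'(x)=\sum_{j=1}^{2\ell}c_j\,t(x+\omega_j).$$
*Moreover, $\sum_j|c_j|=\ell$.*

Equation (5) is the case $t(x)=P(\sin x)$ at $x=0$, applied coordinatewise when $P$ is vector-valued.

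**Proposition 3** (Bernstein form of Pinelis, 1994, Theorem 3.4). *Let $(M_i)$ be a martingale in a Euclidean space, with $M_0=0$. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $v$. Then, for every $u>0$,*
$$\mathbb P\Big(\sup_i\|M_i\|\ge u\Big)\le2\exp\left(-\frac{u^2}{2v+2au/3}\right).$$
*In particular, $\sup_i\|M_i\|\le\sqrt{2v\iota}+2a\iota/3$ with probability at least $1-2e^{-\iota}$.*
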